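\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,pgfplots}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\num}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\g}{\mathsf{g}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Degrees of Freedom of Arbitrary Local Receivers:\\ Light Rays, Energy and Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
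\maketitle

\begin{abstract}
We determine how many modes, and how much information, a receiver can take from the free quantum electromagnetic field when it couples to the field only in a bounded space-time region. The receiver starts uncorrelated with the field and may be nonlinear, active and time-varying. The results hold in the high-frequency limit at fixed relative bandwidth. If the field energy stays subexponential in the frequency during reception, and the region is mildly regular, the number of modes is the phase-space volume of the light rays meeting the region. The capacity is the Planck entropy of those rays. For a ball observed for a long time, in a bounded band away from zero, we find the exact gain from an exponential energy budget. With unlimited energy, a spatial region observed for a time $T$ yields as many modes as the volume within distance $cT/2$ of it.
\end{abstract}

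\section{Introduction}

A count of electromagnetic degrees of freedom is meant to limit what any radio can do. Hanlen and Abhayapala~\cite{HA} asked how many signals in a band $[F-W,F+W]$ can be seen in a ball of radius $R$ during a time $T$. They truncated a series for the field and inferred that a region yields finite information. Sharper counts have since been obtained on cut-sets from Landau's theorem~\cite{Landau,Fr}, and at one frequency from the mean shadow area~\cite{Gu}.

Such counts concern a linear operator and a threshold. They do not bound an arbitrary receiver, because the discarded terms are small but not zero, and a superdirective antenna reads them. Chu and Harrington~\cite{Chu,Har} found the price in stored energy for passive, linear, time-invariant antennas. Time-varying and atomic devices fall outside these hypotheses~\cite{Li,Cox}.

Quantum theory fixes the noise but leaves the same gap. The known capacity formulas start from a given set of modes~\cite{CD,LNM}. Bousso~\cite{Bo} allows arbitrary distant detectors and obtains, for classical signals, an upper bound of order $ET/\hbar$ that does not involve their area; see also~\cite{HW}. Locality alone cannot give an area law: by the timelike tube theorem~\cite{Bor,Ar}, the observables of an arbitrarily thin tube generate those of a whole double cone.

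\begin{quote}
\emph{If a receiver may do anything at all inside a space-time region, how much can it learn, and how does the answer depend on the energy it puts into the field?}
\end{quote}

In this work we give matching upper and lower bounds in three regimes. Let $\V$ be the volume of the light rays meeting the region, averaged over directions. For a convex body $K$ observed for a time $T$, it is $|K|+cT|\partial K|/4$. When the field energy is subexponential in the frequency, the region has asymptotically the mode count and capacity of a cavity of volume $\V$, provided its closure has the same $\V$. With no band restriction, signals of mean energy $E\to\infty$ then deliver at best
\begin{equation}\label{E:headline}
(1+o(1))\,\frac43\Bigl(\frac{\pi^2\V}{15}\Bigr)^{1/4}\Bigl(\frac{E}{\hbar c}\Bigr)^{3/4}\ \text{nats},
\end{equation}
and this is attained. Exponential energy buys more, and we find the exact trade-off for a ball observed for a long time. With unlimited energy, $\V$ is replaced by the volume within $cT/2$ of $K$. To our knowledge these are the first sharp laws of this kind that hold for all local receivers.

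The converse shows that a receiver cannot notice very strong jamming of the discarded modes, and so cannot read them. It combines a hybrid argument as in~\cite{BBBV} with spatial cutoffs, which Enss and Simon~\cite{ES} used for scattering bounds independent of the potential. The receivers we construct are Arthurs--Kelly pointers~\cite{AK}, used much as in teleportation~\cite{BK}. The contrast between cheap observation along rays and exponentially costly unique continuation is known for linear waves~\cite{BLR,LL} and in holography~\cite{BFLRZ}.

Section~\ref{S:dim} gives the model and the three mode counts, and Section~\ref{S:plots} illustrates them. Section~\ref{S:info} gives the capacities, and Section~\ref{S:end} concludes. Operator facts and proofs are in the appendices.

\section{Dimensionality}\label{S:dim}

For scalar waves, the leading term of the count in~\cite{HA} is
\begin{equation}\label{E:HA}
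2e\pi WT\Bigl(\frac{e\pi R}{c}\Bigr)^2\Bigl(F^2+\frac{W^2}{3}\Bigr).
\end{equation}
We seek a count defined by what receivers can do.

Put $\hbar=c=1$ and $\hat\xi=\xi/|\xi|$. Logarithms are natural, and $B_r$ is the open ball of radius $r$ about the origin of $\R^3$. A \emph{mode} is a function $f\in L^2(\R^3;\mathbb C^3)$ with $\xi\cdot f(\xi)=0$. It describes the source-free Maxwell field with
\begin{equation}\label{E:A}
\A_f(x,t)=\sqrt2\,(2\pi)^{-3/2}\re\int|\xi|^{-1/2}f(\xi)e^{i(x\cdot\xi-t|\xi|)}d\xi,\qquad \E_f=-\partial_t\A_f .
\end{equation}
Let $\F$ be the bosonic Fock space over the modes, $H$ the free field energy, and $D(f)$ the displacement operator, which adds the wave \eqref{E:A} to the field. For a closed space $\Sp$ of modes, $\F=\F(\Sp)\otimes\F(\Sp^\perp)$.

Call $f$ \emph{absent from} a compact set $X\subset\R^4$ if $|\xi|^nf\in L^2$ for all $n\ge0$ and, near $X$, $\A_f=\nabla\varphi$ for a smooth function $\varphi(x)$. Throughout, $\Omega\subset\R^3\times(0,T)$ is non-empty, bounded and open.

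\begin{definition}[Receiver]\label{D:rec}
A receiver in $\Omega$ consists of a Hilbert space $\M$, a unit vector $r\in\M$, and unitaries $U(t)$ on $\F\otimes\M$ for $0\le t\le T$, with $U(0)=1$. For $s<t$, the operator $U(t)U(s)^*$ must commute with $D(f)$ whenever $f$ is absent from $\overline\Omega\cap(\R^3\times[s,t])$.
\end{definition}

Here $U$ is the evolution in the interaction picture. The condition says that a wave which is elsewhere during $[s,t]$ does not affect the interaction during $[s,t]$; compare~\cite{FV}. Linearity, passivity and time invariance are not assumed, and the internal dynamics are unrestricted.

A \emph{signal} is a unit vector $\psi\in\K\otimes\F$, where the reference $\K$ holds the message and purifies the field. A receiver and a signal form a \emph{run}, with signal energy and peak field energy
\[
E=\|H^{1/2}\psi\|^2,\qquad E_*=\sup_t\|H^{1/2}U(t)(\psi\otimes r)\|^2 .
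\]
Write $\varrho_{\K\Sp}$ for the initial state of $\K\otimes\F(\Sp)$. Let $\mathcal N_\nu$ displace each of a set of orthonormal modes by an independent circular complex Gaussian of variance $\nu$. Distances between states are in trace norm.

\begin{definition}[Reduction and Capture]
A run \emph{reduces to} $\Sp$ with error $\varepsilon$ if the final state of $\K\otimes\M$ is within $\varepsilon$ of $(\mathrm{id}\otimes\Lambda)\varrho_{\K\Sp}$ for some quantum channel $\Lambda$. It \emph{captures} $\Sp$ with noise $\nu$ and error $\varepsilon$ if the final state of $\K$ and a designated tensor factor of $\M$ is within $\varepsilon$ of $(\mathrm{id}\otimes\mathcal N_\nu)\varrho_{\K\Sp}$.
\end{definition}

Fix $\Omega$ and a band $I=(a,b)$, $0\le a<b\le\infty$, and let $k\to\infty$. Signals will contain only photons with $|\xi|\in kI$, and will have $E=O(k^4)$. A family of runs indexed by $k$ is \emph{$\alpha$-admissible} if
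\[
\log(1+E_*)\le\alpha k+o(k).
\]
Thus $\alpha=0$ allows any subexponential energy, and $\alpha=\infty$ is no restriction.

\begin{problem}\label{P:1}
For $b<\infty$, find the following two numbers.
\begin{itemize}
\item $\num^+_\alpha$ is the infimum of the $d$ for which there are spaces $\Sp$ of dimension at most $dk^3$ such that every $\alpha$-admissible family of runs reduces to $\Sp$ with error $o(1)$.
\item $\num^-_\alpha$ is the supremum of the $d$ for which there are spaces $\Sp$ of in-band modes, of dimension at least $dk^3$, with this property: for each $\nu\in(0,1]$ there are receivers which, on every family of signals, are $\alpha$-admissible and capture $\Sp$ with noise $\nu$ and error $o(1)$.
\end{itemize}
\end{problem}

As in~\cite{HA}, we begin by truncating plane waves. Fix $1<\lambda\le5/4$, put $\omega_j=k\lambda^j$ for $j\in\mathbb Z$, and consider those shells $\Sigma_j=\{\omega_j\le|\xi|<\omega_{j+1}\}$ which meet the band. A \emph{truncation} is a space $\Sp=\bigoplus_j\Sp_j$, where $\Sp_j$ is a finite-dimensional space of modes supported in $\Sigma_j$. The 24 \emph{probes} at $(x,t)$ are
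\[
\phi(\xi)=|\xi|^{-1/2}\,q\,v\,e^{-i(x\cdot\xi-t|\xi|)},\qquad q\in\{1,\xi_1,\xi_2,\xi_3\},\quad v\in\{\hat\xi\times\mathbf e,\ \hat\xi\times(\hat\xi\times\mathbf e)\},
\]
with $\mathbf e$ a coordinate vector. The truncation has \emph{accuracy} $\epsilon>0$ on $X\subset\R^4$ if every probe at a point of $X$ satisfies
\begin{equation}\label{E:acc}
\sum_j\omega_j^{-1}\dist(1_{\Sigma_j}\phi,\Sp_j)^2\le\epsilon^2 .
\end{equation}
The \emph{ray volume} of $X$ is
\begin{equation}\label{E:V}
\V(X)=\frac1{4\pi}\int_{S^2}|Y_\theta(X)|\,d\theta,\qquad Y_\theta(X)=\{x-t\theta:(x,t)\in X\}.
\end{equation}
The set $Y_\theta(X)$ consists of the starting points of the light rays in direction $\theta$ that meet $X$.

\begin{lemma}[Truncation Point]\label{L:point}
Let $X$ be compact and $\eta>0$. For every sufficiently large integer $s_0$ there are $\gamma>0$ and, for all large $k$, a truncation with accuracy $e^{-\gamma k}$ on $X$ and
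\[
\dim\Sp_j\le\begin{cases}(\V(X)+\eta)(\omega_{j+1}^3-\omega_j^3)/(3\pi^2),&j>-s_0,\\ 48\,(k/|j|)^3,&j\le-s_0 .\end{cases}
\]
\end{lemma}

The next lemma turns any such linear estimate into a limit on all receivers. For $K\subset\R^3$ write $K_s=K+B_s$.

\begin{lemma}[Truncation Error]\label{L:error}
\begin{enumerate}
\item[(i)] Let $X$ be a compact neighbourhood of $\overline\Omega$, and let a truncation $\Sp$ have accuracy $\epsilon$ on $X$. Every run with an in-band signal reduces to $\Sp$ with error at most
\begin{equation}\label{E:error}
C\bigl[\epsilon^2E\,(1+E_*)\bigr]^{1/4},\qquad C=C(\Omega,X).
\end{equation}
\item[(ii)] If instead $\Omega=K\times(0,T)$ and $X=\overline{K_{T/2+\rho}}\times\{T/2\}$ with $\rho>0$, the same holds with $E$ in place of $E_*$.
\end{enumerate}
\end{lemma}

In the other direction, whatever a classical current can radiate can be received. The \emph{cost} of a current is its norm, and its \emph{defect} is the error in the radiated mode (Definition~\ref{D:rad}).

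\begin{lemma}[Capture]\label{L:cap}
Let the modes $e_1,\dots,e_N$ have Gram matrix at least the identity, and let each be radiated from $\Omega$ with cost $\Gamma$ and defect $\Delta$. For $0<\nu\le1$ there is a receiver which, on every signal, captures their span with noise $\nu$ and error at most $C\Delta\sqrt N(N/\nu+E)$, and has
\begin{equation}\label{E:budget}
E_*\le2E+N^2\Gamma^2/\nu .
\end{equation}
Here $C$ is an absolute constant.
\end{lemma}

We can now answer Problem~\ref{P:1}. In the next three theorems $b<\infty$.

\begin{theorem}[Light-Ray Law]\label{T:ray}
Suppose $\V(\Omega)=\V(\overline\Omega)$, as holds for every finite union of convex open sets. Then
\begin{equation}\label{E:ray}
\num^\pm_0=\lim_{\alpha\downarrow0}\num^\pm_\alpha=\frac{b^3-a^3}{3\pi^2}\,\V(\Omega).
\end{equation}
Receivers with $E_*=O(k^7)$ suffice for the lower bound.
\end{theorem}

\begin{theorem}[Energy Trade-off]\label{T:trade}
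Let $\Omega=B_R\times(0,T)$, $a>0$ and $0\le\alpha<\infty$. Define
\begin{equation}\label{E:L}
L_\alpha(\omega)=\omega R\cosh\vartheta,\quad\text{where }\vartheta\ge0\text{ and }2\omega R\,(\vartheta\cosh\vartheta-\sinh\vartheta)=\alpha .
\end{equation}
Then
\[
\lim_{T\to\infty}\frac{\num^\pm_\alpha}{T}=\frac1\pi\int_a^bL_\alpha(\omega)^2\,d\omega .
\]
\end{theorem}

\begin{theorem}[Unlimited Energy]\label{T:free}
Let $\Omega=K\times(0,T)$, with $K$ any non-empty bounded open set. Then
\[
\num^\pm_\infty=\lim_{\alpha\to\infty}\num^\pm_\alpha=\frac{b^3-a^3}{3\pi^2}\,|K_{T/2}| .
\]
\end{theorem}

\subsection{Asymptotic Results}

For convex $K$, Cauchy's projection formula gives $\V(K\times(0,T))=|K|+T|\partial K|/4$. For the ball, in physical units, the count \eqref{E:ray} becomes
\begin{equation}\label{E:ball}
4W\Bigl(T+\frac{4R}{3c}\Bigr)\Bigl(\frac{2\pi R}{c}\Bigr)^2\Bigl(F^2+\frac{W^2}{3}\Bigr),
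\end{equation}
as $FR/c\to\infty$ with $W/F$ and $cT/R$ fixed. This includes both polarizations. Per polarization, \eqref{E:HA} exceeds the term proportional to $T$ by the factor $\pi e^3/4\approx15.8$. It also lacks the volume term, which dominates for short observations.

With unlimited energy the count is that of a ball of radius $R+cT/2$, which does not tend to zero with $R$. The proportionality to surface area in \eqref{E:ball} for long observations therefore depends on the energy restriction.

\section{Plots}\label{S:plots}

The left panel of Figure~\ref{F:1} shows the gain $\cosh^2\vartheta$ in mode density from Theorem~\ref{T:trade}. Let $z=k\omega R$ be the electrical radius. To leading exponential order, a gain of ten per cent needs $E_*\approx e^{0.020z}$, and a doubling needs $e^{0.49z}$. The truncation order $e\pi Rf/c$ of~\cite{HA} has $\cosh\vartheta=e/2$, so it is the right order for a budget of about $e^{0.40z}$. The right panel compares Theorems~\ref{T:ray} and~\ref{T:free} for a ball.

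\begin{figure}[h]
\centering
\begin{tikzpicture}
\begin{axis}[width=7cm,height=4.8cm,xlabel={$\alpha/(\omega R)$},ylabel={gain}]
\addplot[thick,domain=0:1.2,samples=60]({2*(x*cosh(x)-sinh(x))},{cosh(x)^2});
\end{axis}
\end{tikzpicture}\qquad
\begin{tikzpicture}
\begin{axis}[width=7cm,height=4.8cm,xlabel={$cT/R$},ylabel={effective volume$/|B_R|$}]
\addplot[thick,domain=0:2]{1+0.75*x};
\addplot[thick,dashed,domain=0:2]{(1+x/2)^3};
\end{axis}
\end{tikzpicture}
\caption{Left: gain in mode density against energy exponent. Right: subexponential energy (solid) and unlimited energy (dashed).}\label{F:1}
\end{figure}

\section{Example: Capacity $\I$}\label{S:info}

A code consists of $M$ in-band signals $\psi_m$, a receiver, and a final measurement on $\M$. Its run has the signal $M^{-1/2}\sum_m|m\rangle\otimes\psi_m$, so energies are averaged over messages. For $u>0$, let $\I_\alpha(u)$ be the supremum of $\liminf k^{-3}\log M$ over $\alpha$-admissible families of codes with $E\le uk^4$ and average error probability $o(1)$.

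Put $\g(n)=(n+1)\log(n+1)-n\log n$ and $n_\beta(\omega)=1/(e^{\beta\omega}-1)$. The Planck entropy of a mode density $\mu$ is
\begin{equation}\label{E:planck}
\mathsf P(\mu,u)=\int_I\mu\,\g(n_\beta)\,d\omega=\beta u-\int_I\mu\log(1-e^{-\beta\omega})\,d\omega,
\end{equation}
where $\beta>0$ is fixed by $\int_I\mu\,\omega\,n_\beta\,d\omega=u$.

\begin{theorem}[Capacity]\label{T:cap}
Under the hypotheses of Theorems~\ref{T:ray}, \ref{T:trade} and \ref{T:free} respectively,
\begin{align}
\I_0(u)&=\mathsf P\bigl(\V(\Omega)\omega^2/\pi^2,\,u\bigr),\label{E:C1}\\
\lim_{T\to\infty}\I_\alpha(pT)/T&=\mathsf P\bigl(L_\alpha^2/\pi,\,p\bigr)\qquad(p>0),\label{E:C2}\\
\I_\infty(u)&=\mathsf P\bigl(|K_{T/2}|\omega^2/\pi^2,\,u\bigr).\label{E:C3}
\end{align}
Equations \eqref{E:C1} and \eqref{E:C3} also hold for $b=\infty$.
\end{theorem}

For $I=(0,\infty)$, equation \eqref{E:C1} has $u=\pi^2\V/(15\beta^4)$ and $\mathsf P=4\beta u/3$. This is \eqref{E:headline}, valid for $\log E_*=o(E^{1/4})$. No noise level, threshold or antenna model enters the formula.

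\section{Conclusion}\label{S:end}

At high frequency and subexponential field energy, the light rays meeting a regular region determine its degrees of freedom and its capacity, for all receivers in the sense of Definition~\ref{D:rec}. The energy condition is sharp: in a ball observed for long enough, every positive exponent gives more.

The results are asymptotic and do not cover electrically small antennas. The transmitter is limited only in band and energy, and the receivers attaining the bounds are ideal quantum devices. For $0<\alpha<\infty$, the exact trade-off for other shapes or for finite $T$ remains open.

\appendices

\section{Operator Material}

Inner products are antilinear in the first argument, and $\widehat{\ \cdot\ }$ on a field is the unitary spatial Fourier transform. We have $D(f)=\exp(\mathsf a^*(f)-\mathsf a(f))$ and
\begin{equation}\label{E:weyl}
D(f)D(g)=e^{-i\im\langle f,g\rangle}D(f+g).
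\end{equation}
Put $\|g\|_*^2=\int(1+|\xi|^{-1})|g|^2d\xi$. For a unit vector $\Phi$, we have $\|\mathsf a(g)\Phi\|\le\||\xi|^{-1/2}g\|\,\|H^{1/2}\Phi\|$ and $\|\mathsf a^*(g)\Phi\|\le\|\mathsf a(g)\Phi\|+\|g\|$. Also $D(g)$ shifts $\mathsf a(\xi)$ by $g(\xi)$. Hence
\begin{align}
\|(D(g)-1)\Phi\|&\le\|g\|_*\bigl(1+4\|H^{1/2}\Phi\|^2\bigr)^{1/2},\label{E:small}\\
\|H^{1/2}D(g)\Phi\|&\le\|H^{1/2}\Phi\|+\||\xi|^{1/2}g\| .\label{E:shift}
\end{align}
The mode with real, divergence-free Cauchy data $\A,\E$ at time $s$ is
\begin{equation}\label{E:cauchy}
e^{is|\xi|}\bigl[(|\xi|/2)^{1/2}\widehat\A-i(2|\xi|)^{-1/2}\widehat\E\bigr].
\end{equation}

\begin{definition}[Radiation $\Rad^\pm$]\label{D:rad}
For a complex divergence-free current $\J(x,t)$, put $\|\J\|=\int\|\J(\cdot,t)\|_{L^2}dt$ and
\[
\widetilde\J(\xi,\omega)=\int e^{i\omega t}\widehat\J(\xi,t)\,dt,\qquad \Rad^\pm\J=i(2|\xi|)^{-1/2}\,\widetilde\J(\xi,\pm|\xi|).
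\]
A mode $e$ is \emph{radiated from $\Omega$ with cost $\Gamma$ and defect $\Delta$} if some such $\J$, supported in $\overline\Omega$, has $\|\J\|\le\Gamma$ and $\|\Rad^+\J-e\|_*+\|\Rad^-\J\|_*\le\Delta$.
\end{definition}

Note that $\|\Rad^+\overline\J\|_*=\|\Rad^-\J\|_*$. Since $|\xi|^{-2}$ is locally integrable,
\begin{equation}\label{E:radbound}
\|\Rad^\pm\J\|_*\le C\|\J\|\ \text{ for currents in a fixed ball},\qquad \|\Rad^\pm\curl\mathbf M\|_*\le C\int\|\mathbf M(\cdot,t)\|_{H^1}dt .
\end{equation}

We use two coding facts.
\begin{enumerate}
\item[(C1)] If a code has error probability $o(1)$ and its run reduces to $\Sp$ with error $o(1)$, the message can be decoded from $\F(\Sp)$ with error probability $o(1)$. By the inequalities of Fano and Holevo~\cite{Wilde}, $(1-o(1))\log M-\log2$ is at most the entropy of the initial state of $\F(\Sp)$.
\item[(C2)] On $N\to\infty$ uses of $\mathcal N_\nu$, coherent-state codes with mean photon number at most $nN$ attain every rate below $\g(n+\nu)-\g(\nu)$ with vanishing error~\cite{HSH}.
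\end{enumerate}

\begin{lemma}\label{L:order}
$\num^-_\alpha\le\num^+_\alpha$.
\end{lemma}

Given a compact set and $h>0$, for each integer $m\ge1$ there is a smooth cutoff with values in $[0,1]$, equal to one on the set and supported in its $h$-neighbourhood, whose derivatives of order $n\le m$ are at most $(C_0m/h)^n$~\cite[Thm.~1.4.2]{Ho}. We call it a cutoff \emph{of order $m$}.

\begin{lemma}[Windows]\label{L:win}
Let $Q\subset Q'$ be concentric cubes in $\R$ or $\R^3$ whose sides are at most $2\delta$ and differ by $\rho\delta$, where $0<\rho\le1/2$. Let $\chi_m$ be a cutoff of order $m$ for $Q$ with $h=\rho\delta/2$. If $G$ is holomorphic, with $|G|\le G_0$, on the polydisc of radius $2\delta$ about their centre, then
\[
\frac1{|Q'|}\Bigl|\int\chi_mG\,e^{iw\cdot\zeta}d\zeta\Bigr|\le G_0\Bigl(\frac{C_1m}{\rho\delta|w|_\infty}\Bigr)^m
\]
for real $w\neq0$, with $C_1$ absolute.
\end{lemma}

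\section{Proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{L:point}]
\emph{Shells with $j>-s_0$.} Put $\kappa=\omega_j$ and $\xi=\kappa\zeta$. We choose $\rho$ small and then $\delta\ll\rho^2$, both independent of $\kappa$. Cover $\{1\le|\zeta|<\lambda\}$ by the grid cubes $Q$ of side $\delta$ that meet it. Let $\theta_Q$ be the direction of the centre of $Q$, and let $Q'$ be concentric with side $(1+\rho)\delta$.

On $Q'$ choose a real orthonormal frame $v_1,v_2$ perpendicular to $\zeta$: normalize $\zeta\times\mathbf n$ for a fixed unit vector $\mathbf n\perp\theta_Q$, and take $v_2=\hat\zeta\times v_1$. This frame and $|\zeta|$ extend holomorphically to the polydisc of Lemma~\ref{L:win}. Each component of a probe in this frame is $\kappa^{\pm1/2}$ times
\[
G(\zeta)e^{-i\kappa y\cdot\zeta},\qquad y=x-t\theta_Q\in Y_{\theta_Q}(X),
\]
where $G$ is a uniformly bounded holomorphic function times $\exp(i\kappa t(|\zeta|-\theta_Q\cdot\zeta))$. This phase vanishes to second order at the centre, so $|G|\le Ce^{C\kappa\delta^2}$ with $C=C(X)$.

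Expand $\chi_mGe^{-i\kappa y\cdot\zeta}$ in the Fourier basis $e^{-i\kappa y'\cdot\zeta}$ of $Q'$, where $y'\in\frac{2\pi}{\kappa(1+\rho)\delta}\mathbb Z^3$. Take $m=\lfloor\rho^2\delta\kappa/(eC_1)\rfloor$. By Lemma~\ref{L:win} the coefficients are at most
\[
Ce^{C\kappa\delta^2-m}\bigl(\rho/|y-y'|_\infty\bigr)^m .
\]
Their sum over $|y-y'|_\infty>\rho$ is $O(\kappa^3e^{C\kappa\delta^2-m})$. It is exponentially small in $\kappa$, because $\delta\ll\rho^2$.

Let $\Sp_j$ be spanned by the modes $1_{\Sigma_j\cap\kappa Q}\,v_{1,2}(\xi/\kappa)\,e^{-iy'\cdot\xi}$, over all $Q$ and all $y'$ within sup-distance $\rho$ of $Y_{\theta_Q}(X)$. Then $\dist(1_{\Sigma_j}\phi,\Sp_j)\le e^{-\gamma_1\omega_j}$ for some $\gamma_1>0$ and all large $\omega_j$. So these shells contribute to \eqref{E:acc} an amount exponentially small in $k$.

For large $\kappa$ the lattice cells of the retained $y'$ lie in $Y_{\theta_Q}(X)+B_{2\rho}$. For small $\delta$ this set lies in $Y_{\hat\zeta}(X)+B_{3\rho}$ for every $\zeta\in Q$. Therefore
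\[
\dim\Sp_j\le2\Bigl(\frac{(1+\rho)\kappa}{2\pi}\Bigr)^3\int_{1-2\delta\le|\zeta|\le\lambda+2\delta}|Y_{\hat\zeta}(X)+B_{3\rho}|\,d\zeta .
\]
Each $Y_\theta(X)$ is compact. By dominated convergence, the coefficient of $\kappa^3$ tends to $\V(X)(\lambda^3-1)/(3\pi^2)$ as $\rho,\delta\to0$.

\emph{Shells with $j=-s\le-s_0$.} For $s\le k$, put $n=\lfloor k/s\rfloor\ge k/(2s)$, and replace the exponential in the probe by its Taylor polynomial of degree less than $n$. Since $|\xi|^2$ is a polynomial, the polynomials of this degree in $(\xi,|\xi|)$ span at most $2n^3$ dimensions. Multiplying by the 24 amplitudes gives a space $\Sp_j$ of dimension at most $48n^3$. If $s_0$ is large, the Taylor remainder is at most
\[
(C\omega_j/n)^n\le(2Cs\lambda^{-s})^n\le\lambda^{-sn/2}\le\lambda^{-k/4}.
\]
For $s>k$ take $\Sp_j=0$. Since $\omega_j^{-1}\|1_{\Sigma_j}\phi\|^2\le C\omega_j(1+\omega_j^2)\le Ck^3\lambda^{-s}$, all these shells together contribute $O(k^3\lambda^{-k/2})$ to \eqref{E:acc}.
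\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{L:error}]
We may assume $0<E<\infty$, and in case (i) also $E_*<\infty$.

\emph{Step 1: time slices.} We need times $0=t_0<\dots<t_n=T$, with midpoints $s_l$, and real functions $\chi_l\in C_c^\infty(\R^3)$ with two properties:
\begin{itemize}
\item $\operatorname{supp}\chi_l\times\{s_l\}\subset X$;
\item for $(x,t)\in\overline\Omega$ with $t_{l-1}\le t\le t_l$, we have $\chi_l=1$ near the closed ball of radius $|t-s_l|$ about $x$.
\end{itemize}
In case (i) take slices of a small length $\tau$. Let $\chi_l$ equal one within $\tau$, and vanish beyond $2\tau$, of the spatial projection of the $l$th slice of $\overline\Omega$. In case (ii) take $n=1$, with $\chi_1=1$ on $K_{T/2+\rho/2}$ and supported in $K_{T/2+\rho}$.

\emph{Step 2: a jamming wave.} In each shell choose an orthonormal basis of the modes orthogonal to $\Sp_j$. List all these modes as $d_1,d_2,\dots$, and put $w_i=\omega_j$ when $d_i$ is in shell $j$. For parameters $\Theta>0$ and $i_0$, let
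\[
f=\sum_{i\le i_0}z_id_i,
\]
where the $z_i$ are independent circular Gaussians of variance $\Theta/w_i$. By \eqref{E:acc}, $\mathbb E|\langle\phi,f\rangle|^2\le\Theta\epsilon^2$ for every probe on $X$.

Put $\Z=\A_{-\hat\xi\times f}$, so that $\curl\Z=\E_f$. Let $P$ be the projection onto divergence-free fields. Let $g_l$ be the mode whose Cauchy data at time $s_l$ are $P(\chi_l\A_f)$ and $\curl(\chi_l\Z)$. By \eqref{E:cauchy},
\[
\|g_l\|_*^2\le C\bigl(\|\chi_l\A_f(\cdot,s_l)\|_{H^1}^2+\|\chi_l\Z(\cdot,s_l)\|_{H^1}^2\bigr).
\]
At any point, each component of $\A_f$, of $\Z$, or of their first spatial derivatives is at most $|\langle\phi,f\rangle|$ in modulus for a probe $\phi$ at that point. Hence, uniformly in $i_0$,
\begin{equation}\label{E:leak}
\mathbb E\|g_l\|_*^2\le C\Theta\epsilon^2 .
\end{equation}

At time $s_l$, the mode $f-g_l$ has potential $(1-\chi_l)\A_f+\nabla\varphi$, where $\nabla\varphi=(1-P)(\chi_l\A_f)$ and $\varphi$ is smooth. Its electric field is $\curl((1-\chi_l)\Z)$. Its electric and magnetic fields thus vanish on the interior of $\{\chi_l=1\}$. By finite speed of propagation they vanish on the domain of dependence of that set. Integrating $\partial_t\A=-\E$ shows that the potential equals $\nabla\varphi$ there. Moreover $f$ has compact support and $g_l$ decays rapidly. So $f-g_l$ is absent from the $l$th slice of $\overline\Omega$.

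\emph{Step 3: the receiver does not notice.} Put $\Phi_l=U(t_l)(\psi\otimes r)$ and $U_l=U(t_l)U(t_{l-1})^*$. By \eqref{E:weyl}, $D(f)=V_lD(g_l)$, where $V_l$ is $D(f-g_l)$ times a phase. By Step 2, $V_l$ commutes with $U_l$. Therefore
\[
\|U_lD(f)\Phi_{l-1}-V_l\Phi_l\|=\|(D(g_l)-1)\Phi_{l-1}\|,\qquad \|V_l\Phi_l-D(f)\Phi_l\|=\|(D(g_l)-1)\Phi_l\| .
\]
Use the first identity for $l\le n$ and the second for $l<n$. With \eqref{E:small} we get
\[
\|U(T)D(f)\Phi_0-V_n\Phi_n\|\le2(1+4E_*)^{1/2}\sum_l\|g_l\|_* .
\]
Only the energies of the unjammed states $\Phi_0,\dots,\Phi_{n-1}$ were used. In case (ii), $n=1$, so $E$ may replace $E_*$.

The unitary $V_n$ acts on the field alone and does not change the state of $\K\otimes\M$. Averaging over $f$ and using \eqref{E:leak}, jamming changes the final state of $\K\otimes\M$ by at most
\begin{equation}\label{E:one}
C\epsilon\sqrt{\Theta(1+E_*)} .
\end{equation}

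\emph{Step 4: jamming erases the discarded modes.} The channel $\mathcal N_\nu$ equals pure loss with transmissivity $1/(1+\nu)$, followed by ideal amplification with gain $1+\nu$~\cite{GP}. Apply this to each jammed mode. Let $\sigma$ be the state of $\K\otimes\F$ after the losses, and let $\bar n_i$ be the initial mean photon number in $d_i$.

We have $\sum_iw_i|d_i\rangle\langle d_i|\le\sum_j\omega_j1_{\Sigma_j}\le|\xi|$, so $\sum_iw_i\bar n_i\le E$. In $\sigma$, the jammed modes therefore contain on average
\[
\sum_{i\le i_0}\frac{\bar n_i}{1+\Theta/w_i}\le\frac E\Theta
\]
photons. The projection onto states with no photon in any $d_i$, $i>i_0$, tends strongly to the identity as $i_0\to\infty$. Choose $i_0$ so that such a photon has probability at most $E/\Theta$. Modes outside the shells are empty. So in $\sigma$, the factor $\F(\Sp^\perp)$ is in its vacuum with probability at least $1-2E/\Theta$.

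Let $\Pi$ project onto that vacuum. The gentle measurement inequality~\cite{Wilde} states that $\|\sigma-\Pi\sigma\Pi\|_1\le2\sqrt{1-\operatorname{tr}\Pi\sigma}$. The losses do not alter $\varrho_{\K\Sp}$, so $\varrho_{\K\Sp}\otimes|0\rangle\langle0|-\Pi\sigma\Pi$ is positive, with trace $1-\operatorname{tr}\Pi\sigma$. It follows that
\begin{equation}\label{E:two}
\bigl\|\sigma-\varrho_{\K\Sp}\otimes|0\rangle\langle0|\bigr\|_1\le3\sqrt{2E/\Theta}.
\end{equation}

Let $\Lambda$ append the vacuum on $\Sp^\perp$, apply the amplifiers, run the receiver and discard the field. The reduction error is at most the sum of \eqref{E:one} and \eqref{E:two}. The choice $\Theta^2=E/(\epsilon^2(1+E_*))$ gives \eqref{E:error}, with $E$ in place of $E_*$ in case (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{L:cap}]
Let $\Sp$ be the span, and let $\J_i$ radiate $e_i$. For $z=\sum c_ie_i\in\Sp$ we have $\sum|c_i|\le\sqrt N\|z\|$. The real current $\J_z=\sum(c_i\J_i+\overline{c_i\J_i})$ therefore satisfies
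\[
\|\J_z\|\le2\Gamma\sqrt N\|z\|,\qquad\|\Rad^+\J_z-z\|_*\le\Delta\sqrt N\|z\| .
\]
Take $\M=L^2(\Sp)$, with Lebesgue measure on $\Sp\cong\mathbb C^N$, and $r(z)\propto e^{-2\nu\|z\|^2}$. Under the density $r^2$, the mean of $\|z\|^2$ is $N/(4\nu)$. On $\F$-valued functions of $z$ define
\[
(U(t)\Phi)(z)=D\bigl(\Rad^+(1_{[0,t]}\J_z)\bigr)\Phi(z).
\]
For each $z$, $U(t)U(s)^*$ is a phase times $D(\Rad^+(1_{[s,t]}\J_z))$. If $f$ is absent from the corresponding slice of $\overline\Omega$, then
\[
2\im\langle f,\Rad^+(1_{[s,t]}\J_z)\rangle=\int_s^t\!\!\int\A_f\cdot\J_z=\int_s^t\!\!\int\nabla\varphi\cdot\J_z=0 .
\]
By \eqref{E:weyl}, this is a receiver. Since $\||\xi|^{1/2}\Rad^+\J\|\le\|\J\|/\sqrt2$, inequality \eqref{E:shift} gives \eqref{E:budget}.

Now put $(U_0\Phi)(z)=D(z)\Phi(z)$. By \eqref{E:weyl} and \eqref{E:small},
\[
\|(D(\Rad^+\J_z)-D(z))\psi\|\le\Delta\sqrt N\|z\|\bigl(\|z\|+\sqrt{1+4E}\bigr).
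\]
Taking the root mean square in $z$ gives $\|(U(T)-U_0)(\psi\otimes r)\|\le C\Delta\sqrt N(N/\nu+E)$.

It remains to show that $U_0$ captures $\Sp$ with noise $\nu$ and no error. For $w\in\Sp$ define, on $\M$,
\[
(D'(w)\Phi)(z)=e^{i\im\langle w,z\rangle}\Phi(z+w).
\]
These unitaries are strongly continuous in $w$ and satisfy \eqref{E:weyl}. By the Stone--von Neumann theorem, they are the displacements of a tensor factor $\F(\Sp)$ of $\M$. By \eqref{E:weyl} again,
\[
(U_0^*D'(w)U_0\Phi)(z)=D(w)\Phi(z+w).
\]
Also $\int r(z)r(z+w)\,dz=e^{-\nu\|w\|^2}$. For any bounded $O$ on $\K$, the final expectation of $O\otimes D'(w)$ is thus $e^{-\nu\|w\|^2}\langle\psi,O\otimes D(w)\psi\rangle$. These expectations determine the state, and they are those of $(\mathrm{id}\otimes\mathcal N_\nu)\varrho_{\K\Sp}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:ray}]
Both $\num^\pm_\alpha$ are non-decreasing in $\alpha$. By Lemma~\ref{L:order} it suffices, here and in the next two proofs, to bound $\num^+$ from above and $\num^-$ from below.

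\emph{Upper bound.} Let $X$ be a closed neighbourhood of $\overline\Omega$ so small that $\V(X)\le\V(\overline\Omega)+\eta$. Take the truncation of Lemma~\ref{L:point}. By \eqref{E:error}, every $\alpha$-admissible family with $\alpha<2\gamma$ reduces to it with error $o(1)$. Its dimension divided by $k^3$ is at most
\[
(\V(\overline\Omega)+2\eta)\,\frac{(\lambda b)^3-(a/\lambda)^3}{3\pi^2}+O(s_0^{-2}).
\]
Let $s_0\to\infty$, $\lambda\to1$ and $\eta\to0$.

\emph{Lower bound.} Fix finitely many shells inside the band. In one of them put $\kappa=\omega_j$ and $\xi=\kappa\zeta$. Choose $\rho$ small and then $\delta$ small. Take the grid cubes $Q'$ of side $\delta$ inside $\{1<|\zeta|<\lambda\}$, and concentric cubes $Q$ of side $(1-\rho)\delta$. For each, let $\chi$ be a fixed smooth cutoff for $Q$ supported inside $Q'$. With $\theta_Q$ and $v_{1,2}$ as before, put
\begin{equation}\label{E:packet}
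e_y(\xi)=|\kappa Q|^{-1/2}\chi(\zeta)\,v_{1,2}(\zeta)\,e^{-iy\cdot\xi},\qquad y\in\frac{2\pi}{\kappa(1-\rho)\delta}\mathbb Z^3 .
\end{equation}
The restrictions of these modes to the union of the cubes $\kappa Q$ are orthonormal. So their Gram matrix is at least the identity.

Let $\Omega^h$ be the set of points at distance more than $h$ from the complement of $\Omega$. Keep those $y$ that lie in $Y_{\theta_Q}(\Omega^{3\rho})$. For small $\delta$, this open set contains $Y_{\hat\zeta}(\Omega^{4\rho})$ for all $\zeta\in Q'$. Count lattice points as $\kappa\to\infty$, and then let $\delta\to0$ and $\rho\to0$. By monotone convergence, for any $\eta>0$ we can keep at least $(1-\eta)\V(\Omega)(\omega_{j+1}^3-\omega_j^3)/(3\pi^2)$ modes.

For a retained mode, $y=x_0-t_0\theta_Q$ with $(x_0,t_0)\in\Omega^{3\rho}$. Fix a smooth function $\varsigma$ of integral one, supported in $[-\rho/2,\rho/2]$, and set
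\[
\widehat\J_0=-i(2|\xi|)^{1/2}\varsigma(t-t_0)e^{-it|\xi|}e_y,\qquad \widehat{\mathbf M}=i\xi\times\widehat\J_0/|\xi|^2 .
\]
Then $\J_0=\curl\mathbf M$ and $\Rad^+\J_0=e_y$. Also $\Rad^-\J_0=e_y\int\varsigma(t-t_0)e^{-2it|\xi|}dt$ has $\|\cdot\|_*$-norm $O(\kappa^{-\infty})$, meaning $O(\kappa^{-n})$ for every $n$.

The field $\mathbf M$ is a power of $\kappa$ times an integral over $Q'$ with a fixed smooth amplitude and phase $\kappa((x-y)\cdot\zeta-t|\zeta|)$. On the support of the amplitude, $|y+t\hat\zeta-x_0|\le3\rho/4$ if $\delta$ is small. For $|x-x_0|\ge\rho$, the gradient of the phase is therefore at least $\kappa|x-x_0|/4$. Repeated integration by parts shows that $\mathbf M$ is $O(\kappa^{-\infty})$ in $H^1$ on this set, uniformly in $t$ and $y$.

Let $\chi_0$ equal one on $x_0+B_\rho$ and be supported in $x_0+B_{2\rho}$. The current
\begin{equation}\label{E:J}
\J=\curl(\chi_0\mathbf M)
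\end{equation}
is supported in $\Omega$. By \eqref{E:radbound} it radiates $e_y$ with defect $O(\kappa^{-\infty})$, and its cost is $O(\kappa^{1/2})$.

Apply Lemma~\ref{L:cap} to all the retained modes, whose number is $O(k^3)$. The error is $o(1)$ and $E_*=O(k^7)$. Finally let $\eta\to0$ and $\lambda\to1$, and let the shells exhaust the band.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:trade}]
For $z>0$ put $\Xi(\ell,z)=\max_{\vartheta\ge0}(\ell\vartheta-z\sinh\vartheta)$. This function is convex, hence locally Lipschitz. It is homogeneous of degree one, non-decreasing in $\ell$ and non-increasing in $z$. By \eqref{E:L}, $L_\alpha(\omega)$ is the unique $\ell\ge\omega R$ with $2\Xi(\ell,\omega R)=\alpha$. Only finitely many shells meet the band. For shell $j$ put $\delta=\lambda^{j+1}-\lambda^j$. The disc of radius $2\delta$ about the centre of $[\lambda^j,\lambda^{j+1}]$ lies in $\re\zeta\ge\lambda^j/2$.

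\emph{Upper bound.} Let $X$ be the closed $\rho$-neighbourhood of $\Omega$. We take $\Sp_j=\mathcal T\otimes\mathcal A$, with $\mathcal T$ a space of functions of $|\xi|$ and $\mathcal A$ a space of tangent fields on $S^2$. The radial and angular projections commute, so the distance to $\Sp_j$ is at most the sum of the two separate approximation errors.

In a fixed direction, a probe is a multiple of $\zeta^{\pm1/2}e^{iky\zeta}$, where $\zeta=|\xi|/k$ and $-R-2\le y\le T+R+2$. Expand it as in the proof of Lemma~\ref{L:point}, with $Q=[\lambda^j,\lambda^{j+1}]$ and $m=\lceil k\rceil$. The coefficient at $y'$ is at most $C(C/|y-y'|)^m$. Keeping all $y'$ within $Ce^{\alpha+1}$ of the range of $y$ gives an error $k^{O(1)}e^{-(\alpha+1)k}$, with
\[
\dim\mathcal T\le(1+\rho)k\delta\,(T+T_1)/(2\pi).
\]
Here $T_1$ does not depend on $k$ or $T$.

For the angular part, put $z_j=\lambda^{j+1}(R+\rho)$. Choose $\ell_j$ with $2\Xi(\ell_j,z_j)=\alpha+\rho$, and put $L=\lceil k\ell_j\rceil$. Write $e^{-ix\cdot\xi}=e^{-iz\cos\varphi}$ with $z=|x||\xi|\le kz_j$. By a contour shift, its $n$th Fourier coefficient in $\varphi$ is at most $e^{kz_j\sinh\vartheta-|n|\vartheta}$ for every $\vartheta>0$. Take the $\vartheta$ that attains $\Xi(\ell_j,z_j)$. The terms with $|n|\le L$ then form a polynomial of degree at most $L$ in $\hat\xi$, with error $O(e^{-(\alpha+\rho)k/2})$.

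Let $\mathcal A$ consist of the tangent fields with polynomial components of degree at most $n=L+3$. Polynomials of degree at most $n$ on $S^2$ have dimension $(n+1)^2$. The map $v\mapsto\hat\xi\cdot v$ sends vector polynomials of this degree onto scalar ones of degree at most $n+1$. Hence $\dim\mathcal A=3(n+1)^2-(n+2)^2=2L^2+O(L)$.

This truncation has $\epsilon^2\le k^{O(1)}e^{-(\alpha+\rho)k}$. By \eqref{E:error}, every $\alpha$-admissible family reduces to it with error $o(1)$. Also
\[
\dim\Sp_j\le(1+\rho+o(1))\,k^3\delta\,\ell_j^2\,(T+T_1)/\pi .
\]
Sum over $j$ and divide by $k^3T$. Then let $k\to\infty$, $T\to\infty$, $\rho\to0$ and $\lambda\to1$, in this order.

\emph{Lower bound.} For each shell inside the band, now put $z_j=\lambda^j(R-2\rho)$. Choose $\ell_j\ge z_j$ with $2\Xi(\ell_j,z_j)=\alpha$. Let $Y$ range over an orthonormal basis of the spherical harmonics of degrees $1\le\ell\le k\ell_j$. Let $\chi_0(|x|)$ be smooth, zero for $|x|\le R-2\rho$ and one for $|x|\ge R-\rho$. With $h_\ell$ the outgoing spherical Hankel function, put
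\[
s_\omega(x)=-(\nabla^2+\omega^2)\bigl[\chi_0(|x|)\,h_\ell(\omega|x|)\,Y(\hat x)\bigr].
\]
This function is supported in $R-2\rho\le|x|\le R-\rho$. Green's identity and the Wronskian $j_\ell h_\ell'-j_\ell'h_\ell=i/z^2$ give $\int s_\omega\,j_\ell(\omega|x|)\overline Y\,dx=-i/\omega$. By the Jacobi--Anger expansion,
\begin{equation}\label{E:far}
\widehat{s_\omega}(\omega\theta)=(-i)^{\ell+1}\sqrt{2/\pi}\;Y(\theta)/\omega .
\end{equation}

For $\re z>0$, Schl\"afli's integral is $H^{(1)}_n(z)=\frac1{\pi i}\int_{-\infty}^{\infty+\pi i}e^{z\sinh w-nw}dw$~\cite[10.9.18]{DLMF}. Take the path through $0$ and $\pi i$. For $n\ge0$, each horizontal part is at most $\int_0^\infty e^{n\vartheta-\re z\sinh\vartheta}d\vartheta\le e^{\Xi(n+1,\re z)}$. Therefore
\[
|h_\ell(z)|\le C|z|^{-1/2}\bigl(e^{|\im z|}+e^{\Xi(\ell+3/2,\re z)}\bigr).
\]
Use Cauchy's estimates on unit discs for the derivatives of $h_\ell$, and note that derivatives of $Y$ of fixed order are $k^{O(1)}$. It follows that $s_\omega$ and its spatial derivatives of order at most two are bounded by $k^{O(1)}e^{\alpha k/2}$ for $\omega\in[\omega_j,\omega_{j+1}]$. They are bounded by $e^{Ck}$ when $\omega/k$ lies in the complex disc above.

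Take $Q'=[\lambda^j,\lambda^{j+1}]$, a concentric $Q$ of length $(1-\rho)\delta$, and $m=\lceil k\rceil$. Define
\[
s^\pm(x,t)=\int\chi_m(\omega/k)\,\omega^{\pm1/2}e^{-i\omega(t-t_0)}s_\omega(x)\,d\omega .
\]
The currents $x\times\nabla s^+$ and $\curl(x\times\nabla s^-)$ are divergence-free, and $\Rad^-$ annihilates them. The operator $x\times\nabla$ commutes with the Fourier transform and acts only on angles. By \eqref{E:far}, $\Rad^+$ sends the two currents to multiples, of modulus at least one, of
\begin{equation}\label{E:multi}
|\xi|^{-1}\chi_m(|\xi|/k)\,e^{it_0|\xi|}\ \hat\xi\times\nabla_{S^2}Y\qquad\text{and}\qquad|\xi|^{-1}\chi_m(|\xi|/k)\,e^{it_0|\xi|}\ \nabla_{S^2}Y .
\end{equation}

By Lemma~\ref{L:win}, both currents are at most $e^{Ck}(C/|t-t_0|)^m$ in modulus. Cut them off at $|t-t_0|=T_0$, where $T_0$ is a large constant independent of $k$ and $T$. By \eqref{E:radbound} the defect is at most $e^{-k}$. By the bound for real $\omega$, the cost is at most $k^{O(1)}e^{\alpha k/2}$.

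Let $t_0$ range over $\frac{2\pi}{k|Q|}\mathbb Z\cap[T_0,T-T_0]$. On $|\xi|\in kQ$ the modes \eqref{E:multi} are orthogonal, with norms at least one for large $k$. Lemma~\ref{L:cap} captures the modes of all the shells together, with error $o(1)$ and $E_*\le k^{O(1)}e^{\alpha k}$. Their number in shell $j$ is
\[
(1-\rho+o(1))\,k^3\delta\,\ell_j^2\,(T-2T_0)/\pi .
\]
Take limits as in the upper bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:free}]
\emph{Upper bound.} Argue as for Theorem~\ref{T:ray}, using part (ii) of Lemma~\ref{L:error}, in which $E_*$ does not appear. Here $\V(X)=|\overline{K_{T/2+\rho}}|$, which tends to $|\{x:\dist(x,K)\le T/2\}|$ as $\rho\to0$. Each point of the level set $\{\dist(x,K)=T/2\}$ lies on the boundary of an open ball disjoint from that set. So the level set has no density points and is null, and the limit is $|K_{T/2}|$.

\emph{Lower bound.} Use the modes \eqref{E:packet} and $t_0=T/2$. Keep those $y$ for which
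\[
y+t_0\theta_Q=x_0+w,\qquad\dist(x_0,\R^3\setminus K)>3\rho,\qquad|w|<T/2-\rho .
\]
The set of such points $x_0+w$ is open, and increases to $K_{T/2}$ as $\rho\to0$. So we can keep at least $(1-\eta)|K_{T/2}|(\omega_{j+1}^3-\omega_j^3)/(3\pi^2)$ modes in shell $j$.

We have $e_y=e^{-iw\cdot\xi}e_{y-w}$. The construction \eqref{E:J} did not use the lattice condition, so it gives a current $\J$ near $(x_0,t_0)$ that radiates $e_{y-w}$. Put $L=\lceil4T\kappa\rceil$ and take $\chi_0$ in \eqref{E:J} of order $L+1$. The defect is still $O(\kappa^{-\infty})$. By Leibniz's rule, $\||\xi|^\ell\widehat\J(\cdot,t)\|\le(C\kappa)^{\ell+1}$ for $\ell\le L$.

For $w\ne0$, define a new current $\J'$ by $\widetilde\J'=\Psi\widetilde\J$, where
\[
\Psi(\xi,\omega)=\sum_{\ell\le L}(-i)^\ell(2\ell+1)\,\frac{j_\ell(|w|\omega)}{\omega^\ell}\;|\xi|^\ell P_\ell(\hat w\cdot\hat\xi)
\]
and $P_\ell$ is the Legendre polynomial. The factor $|\xi|^\ell P_\ell$ is a polynomial in $\xi$, so it acts as a differential operator in space. By Poisson's integral~\cite[10.54.1]{DLMF},
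\[
\frac{j_\ell(|w|\omega)}{\omega^\ell}=\frac{|w|^\ell}{2^{\ell+1}\ell!}\int_{-1}^1(1-s^2)^\ell e^{i|w|\omega s}ds .
\]
This factor is even in $\omega$. It acts as convolution in time with a kernel supported in $[-|w|,|w|]$, of mass at most $(|w|/2)^\ell/\ell!$. Thus $\J'$ is divergence-free and supported in $\Omega$, and
\[
\|\J'\|\le\sum_{\ell\le L}(2\ell+1)(C\kappa)^{\ell+1}T^\ell/\ell!\le e^{C'\kappa}.
\]

At $\omega=\pm|\xi|$, $\Psi$ is the truncated Jacobi--Anger series of $e^{-iw\cdot\xi}$, as used in~\cite{HA}. It is bounded by $(L+1)^2$ for all $\xi$, since $|j_\ell|\le1$ and $|P_\ell|\le1$. On the shell, $|w||\xi|\le T\kappa$, so it differs from $e^{-iw\cdot\xi}$ by at most $\sum_{\ell>L}(2\ell+1)(e/8)^\ell$. As $\Rad^\pm\J'=\Psi\,\Rad^\pm\J$, the current $\J'$ radiates $e_y$ with defect $O(\kappa^{-\infty})$.

Lemma~\ref{L:cap} now captures the retained modes of finitely many shells, with error $o(1)$ and $E_*\le e^{\alpha k}$ for some finite $\alpha$. Conclude as for Theorem~\ref{T:ray}.
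\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T:cap}]
Let $\mu$ be the density in \eqref{E:C1} or \eqref{E:C3}. For \eqref{E:C2} take $\mu=TL_\alpha^2/\pi$ and $u=pT$, so that $\beta$ and $\mathsf P/T$ do not depend on $T$. Put $\mu_j=\int_{\lambda^j}^{\lambda^{j+1}}\mu\,d\omega$.

Fix $\eta>0$, take $\lambda$ near one and, for \eqref{E:C2}, take $T$ large. The preceding proofs give two things:
\begin{itemize}
\item a truncation to which all admissible families reduce with error $o(1)$, with $\dim\Sp_j\le(1+\eta)k^3\mu_j$ except in the shells $j\le-s_0$ of Lemma~\ref{L:point};
\item for any finite set of shells inside the band, admissible receivers that capture $N_j=\lfloor(1-\eta)k^3\mu_j\rfloor$ modes in each.
\end{itemize}
For \eqref{E:C1} and \eqref{E:C3}, neither construction used $b<\infty$.

\emph{Converse.} Let $\mathsf n_j$ count the photons in $\Sp_j$, so that $\sum_j\lambda^j\mathsf n_j\le H/k$. The entropy of a state is at most $\langle G\rangle+\log\operatorname{tr}e^{-G}$. Apply this on $\F(\Sp)$ with $G=\beta\sum_j\lambda^j\mathsf n_j$. By (C1),
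\[
(1-o(1))\log M\le\log2+\beta uk^3-\sum_j\dim\Sp_j\,\log(1-e^{-\beta\lambda^j}).
\]
For $j\le-s_0$ the logarithm is $O(|j|)$, so these shells contribute $O(k^3/s_0)$. The others contribute at most
\[
-(1+\eta)k^3\int_{a/\lambda}^{\lambda b}\mu(\omega)\log(1-e^{-\beta\omega/\lambda})\,d\omega .
\]
Divide by $k^3$ (and by $T$ for \eqref{E:C2}). Letting $s_0\to\infty$, $\lambda\to1$ and $\eta\to0$ gives the second expression in \eqref{E:planck}.

\emph{Achievability.} In shell $j$ use a code from (C2) on the $N_j$ captured modes, with $n_j=n_\beta(\lambda^{j+1})$ photons per mode. Since $\omega n_\beta(\omega)$ decreases, the total energy is at most $\sum_jN_jk\lambda^{j+1}n_j\le uk^4$. The product of these finitely many codes has error probability $o(1)$. It attains any value of $k^{-3}\log M$ below
\[
(1-\eta)\sum_j\mu_j\bigl[\g(n_j+\nu)-\g(\nu)\bigr].
\]
Let $\nu\to0$, $\lambda\to1$ and $\eta\to0$, and let the shells exhaust the band. This gives the first expression in \eqref{E:planck}.
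\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{L:order}]
Let $d^+,d^->0$ have the two respective properties in Problem~\ref{P:1}. Use (C2) on $\lfloor d^-k^3\rfloor$ captured modes, with $\nu=1$ and $n$ photons per mode. The energy is $O(k^4)$, since $b<\infty$. A state of $N$ modes with mean photon number at most $\bar n$ has entropy at most $N\g(\bar n/N)$, which increases with $N$. So (C1) gives
\[
d^-[\g(n+1)-\g(1)]\le d^+\g(nd^-/d^+).
\]
Divide by $\log n$ and let $n\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{L:win}]
Let $\partial$ be the derivative in a coordinate where $|w|_\infty$ is attained. On $Q'$, Cauchy's estimate gives $|\partial^nG|\le G_0(m/\delta)^n$ for $n\le m$. By Leibniz's rule, $|\partial^m(\chi_mG)|\le G_0(C_1m/(\rho\delta))^m$ with $C_1=2C_0+1$. Integrate by parts $m$ times.
\end{IEEEproof}

\end{document}
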